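\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A midpoint proof of uniqueness in variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Cox's uniqueness theorems for the 4D-Var cost functional of a nonlinear parabolic equation: the minimizer is unique if 1) the observations are made early enough, or 2) the prior is concentrated enough. The proof compares the cost of two initial states with the cost of their midpoint. It needs no adjoint equation and no derivative of the solution map, and it gives existence together with uniqueness. We also recover Cox's results on the posterior measure and on critical points of large Morse index.
\end{abstract}

\maketitle

\section{Introduction}
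Variational data assimilation reconstructs the initial state $u$ of an evolving system $y(t)$ from noisy measurements $z_1,\ldots,z_N\in\mathbb{R}^q$ of a linear observable $Hy$, taken at times $t_1<\cdots<t_N$. In the 4D-Var scheme the reconstruction is a minimizer of
\begin{align}
	J(u):=\frac12\sum_{i=1}^N\left|R^{-1/2}\left(Hy(t_i)-z_i\right)\right|^2+\frac{1}{2\sigma^2}\|u-u_0\|_V^2 \label{eqn:cost}
\end{align}
over a Hilbert space $V$. Here $R$ is the covariance of the noise, $u_0\in V$ is the prior mean, and $\sigma>0$ measures the spread of the prior. For nonlinear dynamics $J$ need not be convex, so one has to ask whether this prescription selects a single state.

White \cite{W93} proved short-time uniqueness for Burgers' equation observed continuously in time, and a large-time result in that setting appears in \cite{C12}. Both rest on a contraction argument for the Euler--Lagrange equation. The closest work to ours is that of Cox \cite{C13}, who treated discrete observations of a general class of parabolic equations and proved uniqueness when either $t_N$ or $\sigma$ is small. His proof, the only one we know of, differentiates the solution map twice and rewrites the Hessian of $J$ using an adjoint equation with jumps at the times $t_i$. It then bounds the Hessian by combining an $L^4$ estimate for the linearized equation with two estimates for the adjoint. Existence of a minimizer is a separate input.

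The purpose of this note is to replace all of these steps by one elementary estimate for the heat equation, applied twice. The first application shows that solutions are Lipschitz in their initial values. The second shows that the flow preserves midpoints up to a quadratic error. The parallelogram law then gives existence and uniqueness at once, as it does in the projection theorem for Hilbert spaces.

The tools are classical. Midpoint estimates for trajectories are the usual route to semiconcavity of value functions in optimal control; see \cite{CS04}, and \cite{CF91} for parabolic equations. The principle that a least squares problem is well behaved when curvature times residual is small is developed in \cite{CK96}. No result from these works is used below.

\subsection{Notation and conventions}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and take $V=H^1_0(0,1)$ with $\|u\|_V=\|u_x\|$. Thus $\|u\|\le\|u\|_\infty\le\|u\|_V$. The observation times are nonnegative, with $t_N>0$. The residuals are collected in the vector
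\begin{align*}
	G(u):=\left(R^{-1/2}(Hy(t_i)-z_i)\right)_{i=1}^N\in\mathbb{R}^{qN},
\end{align*}
so the first term of (\ref{eqn:cost}) is $\frac12|G(u)|^2$.

\section{Statement of results}
The setting, and the numbering of the theorems, are those of \cite{C13}. The state solves
\begin{align}
	y_t+f(y)_x=y_{xx}+r(y),\qquad y(0)=u, \label{eqn:evol}
\end{align}
on $[0,1]$ and vanishes at both endpoints. The functions $f$ and $r$ are $C^2$, with
\begin{align}
	\int_{-\infty}^0\frac{dy}{|r(y)|+1}=\int_0^\infty\frac{dy}{|r(y)|+1}=\infty, \label{eqn:growth}
\end{align}
and $H:L^2\to\mathbb{R}^q$ is bounded. All constants may depend on $f$, $r$, $H$ and $R$.

We begin with the Bayesian interpretation of the problem.

\begin{theorem}\label{thm:bayes}
Let $\mu_0$ be the Gaussian measure $\mathcal{N}(u_0,-\sigma^2\Delta^{-1})$ on $L^2(0,1)$, and let $c>0$. Then
\begin{align*}
	\frac{d\mu_z}{d\mu_0}(u)\propto\exp\left\{-c|G(u)|^2\right\}
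\end{align*}
defines a probability measure whose mean and covariance depend continuously on $z=\{z_i\}$.
\end{theorem}

In \cite{C13} this is stated for $c=1$, with $r$ and $f'$ globally Lipschitz. The value that matches (\ref{eqn:cost}) is $c=1/2$.

The main results are the two uniqueness theorems. In both we suppose that
\begin{align*}
	|z_i|\le D\quad\text{for all } i,\qquad \|u_0\|_\infty\le P.
\end{align*}

\begin{theorem}\label{thm:short}
There exists $T_0=T_0(N,D,P,\sigma)>0$ such that $J$ has exactly one global minimizer in $V$ whenever $t_N<T_0$.
\end{theorem}

\begin{theorem}\label{thm:small}
There exists $\sigma_0=\sigma_0(N,D,P,t_N)>0$ such that $J$ has exactly one global minimizer in $V$ whenever $\sigma<\sigma_0$.
\end{theorem}

Their complete proof consists of Sections \ref{sec:prelim} and \ref{sec:unique}. As in \cite{C13}, the quantity that has to be small is $\sigma^2\sqrt{t_N}$, and the proof yields an explicit closed convex set containing the minimizer, on which $J$ is convex and has no other critical point. It only uses that $f'$ and $r'$ are locally Lipschitz and that $H$ is bounded in the supremum norm, so it covers point observations as well.

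In \cite{C13} the thresholds are said to depend on $\|u_0\|$, but the quantity used in the proof (see Lemma 6 there) is $\|u_0\|_V$. That dependence is the case $P=\|u_0\|_V$ of the statements above. We show in Proposition \ref{prop:L2} that the theorems would be false with the $L^2$ norm.

Without a smallness condition, $J$ can be far from convex.

\begin{theorem}\label{thm:morse}
Suppose that $f=0$, $r(0)=r'(0)=0$, $r''(0)\ne0$, $R=1$ and $Hy=\langle y,\phi\rangle$, where $\phi$ is a positive multiple of $\sin(\pi x)$. Given $\sigma$, the observation times and a positive integer $n$, one can choose $\{z_i\}$ and $u_0$ so that $0$ is a critical point of $J$ with Morse index at least $n$.
\end{theorem}

\section{Analytic preliminaries}\label{sec:prelim}
Let $S(t)$ be the Dirichlet heat semigroup. It acts by convolving the odd $2$-periodic extension of a function with $k_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For $F\in H^1(0,1)$, the odd extension of $F_x$ is the derivative of the even extension of $F$. Since $\int k_t=1$ and $\int|k_t'|=(\pi t)^{-1/2}$, we have
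\begin{align}
	\|S(t)g\|_\infty\le\|g\|_\infty,\qquad \|S(t)F_x\|_\infty\le t^{-1/2}\|F\|_\infty. \label{eqn:heat}
\end{align}

To define $J$ we use the standard existence theorem for semilinear equations \cite[Theorems 3.3.3 and 3.5.2, Corollary 3.3.5]{H81}. It says that if $\mathcal{F}:V\to L^2$ is Lipschitz on bounded sets and has at most linear growth, then $y_t=y_{xx}+\mathcal{F}(y)$, $y(0)=u\in V$, has a unique solution in
\begin{align*}
	C([0,\infty);V)\cap C^1((0,\infty);V)\cap C((0,\infty);H^2),
\end{align*}
and this solution satisfies Duhamel's formula. As in \cite{C13}, we combine it with the maximum principle.

\begin{lemma}\label{lem:sup}
For each $u\in V$, equation (\ref{eqn:evol}) has a unique global solution. If $\|u\|_\infty\le A$, then $\|y(t)\|_\infty\le B$ for $t\le T$, where $B$ depends only on $A$ and $T$.
\end{lemma}

\begin{proof}
By (\ref{eqn:growth}), the solutions of $\psi_\pm'=\pm(|r(\psi_\pm)|+1)$, $\psi_\pm(0)=\pm(A+1)$, exist for all $t\ge0$. Let $B=\max|\psi_\pm(T)|$, and cut off $f$ and $r$ smoothly outside $[-B,B]$. The existence theorem then applies to $\mathcal{F}(y)=r(y)-f'(y)y_x$, and the equation shows that $y_{xx}$ is continuous for $t>0$.

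Suppose $y$ reaches $\psi_+$ by time $T$. A point of first contact is interior, with $y_x=0$ and $y_{xx}\le0$, so $\psi_+'\le y_t\le r(\psi_+)$ there. This is impossible, and contact with $\psi_-$ is excluded in the same way. Hence $|y|<B$, and the cutoff has no effect up to time $T$. Any two solutions on $[0,T]$ are bounded, so they solve a common truncated equation and coincide.
\end{proof}

The next lemma is the only other parabolic estimate we need. Its proof uses the familiar exponential weight of Bielecki \cite{B56}.

\begin{lemma}\label{lem:linear}
Let $w,F,g\in C([0,T];H^1)$ satisfy
\begin{align*}
	w(t)=S(t)w(0)+\int_0^tS(t-s)\left(g-F_x\right)(s)\,ds,
\end{align*}
and suppose $|F|,|g|\le K(|w|+\delta)$ for constants $K>0$ and $\delta\ge0$. Then
\begin{align*}
	\|w(t)\|_\infty\le C\left(\|w(0)\|_\infty+\delta\sqrt t\right)
\end{align*}
for $t\le T$, where $C$ depends only on $K$ and $T$.
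\end{lemma}

\begin{proof}
Put $m(s)=\|w(s)\|_\infty$ and $L=K(1+\sqrt T)$. For $s\le t$, (\ref{eqn:heat}) gives
\begin{align*}
	m(s)\le m(0)+2L\delta\sqrt t+L\int_0^s\tau^{-1/2}m(s-\tau)\,d\tau.
\end{align*}
Take $\lambda=4\pi L^2$, so that $L\int_0^\infty\tau^{-1/2}e^{-\lambda\tau}d\tau=1/2$. Multiplying by $e^{-\lambda s}$, we see that $W=\max_{s\le t}e^{-\lambda s}m(s)$ satisfies $W\le m(0)+2L\delta\sqrt t+W/2$. Therefore $m(t)\le2e^{\lambda T}(m(0)+2L\delta\sqrt t)$.
\end{proof}

We apply this to a first difference of solutions, and then to a second difference.

\begin{lemma}\label{lem:mid}
Let $u_1,u_2\in V$ with $\|u_j\|_\infty\le A$. Let $y_1$, $y_2$ and $y$ solve (\ref{eqn:evol}) with initial values $u_1$, $u_2$ and $\frac12(u_1+u_2)$, and put $\bar y=\frac12(y_1+y_2)$. Then
\begin{align}
	\|y_1(t)-y_2(t)\|_\infty&\le C\|u_1-u_2\|_\infty, \label{eqn:lip}\\
	\|y(t)-\bar y(t)\|_\infty&\le C^3\sqrt t\,\|u_1-u_2\|_\infty^2 \label{eqn:mid}
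\end{align}
for $t\le T$, where $C$ depends only on $A$ and $T$.
\end{lemma}

\begin{proof}
All three solutions take values in $[-B,B]$. Let $h$ stand for either $f$ or $r$, and let $K>0$ bound $|h'|$ and $|h''|$ on this interval in both cases. Since $|h(y_1)-h(y_2)|\le K|y_1-y_2|$, Lemma \ref{lem:linear} applies to $w=y_1-y_2$ with $\delta=0$. This proves (\ref{eqn:lip}).

Now take $w=y-\bar y$. Then $w(0)=0$, and the terms $F$ and $g$ in its equation both have the form $h(y)-\frac12(h(y_1)+h(y_2))$. Taylor's theorem at $\bar y$ gives
\begin{align*}
	\left|h(y)-\frac{h(y_1)+h(y_2)}2\right|\le K|w|+\frac K8|y_1-y_2|^2.
\end{align*}
By (\ref{eqn:lip}), Lemma \ref{lem:linear} applies with $\delta=C^2\|u_1-u_2\|_\infty^2$. This proves (\ref{eqn:mid}).
\end{proof}

\section{The posterior measure}
Theorem \ref{thm:bayes} follows from (\ref{eqn:lip}) and dominated convergence; see \cite{L20} for this type of argument in general Bayesian inverse problems. Nothing in this section is needed later.

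The Green's function of $-\Delta$ is the covariance of the Brownian bridge $\beta$, so $\mu_0$ is the law of $u_0+\sigma\beta$. It is therefore carried by the space $C_0$ of continuous functions vanishing at $0$ and $1$, and $\int\|u\|^2d\mu_0<\infty$. Since $V$ is dense in $C_0$, (\ref{eqn:lip}) extends the solution map uniquely and continuously to $C_0$. By (\ref{eqn:heat}) the extension still satisfies Duhamel's formula, with the derivative placed on the kernel, so it is the mild solution of (\ref{eqn:evol}).

Thus $\rho_z(u)=\exp\{-c|G(u)|^2\}$ is measurable in $u$, continuous in $z$, and takes values in $(0,1]$. It follows that $0<\int\rho_z\,d\mu_0\le1$, so $\mu_z$ is well defined. The integrals
\begin{align*}
	\int\rho_z\,d\mu_0,\qquad\int u\,\rho_z\,d\mu_0,\qquad\int u\otimes u\,\rho_z\,d\mu_0
\end{align*}
are continuous in $z$ (in $\mathbb{R}$, in $L^2$ and in trace norm), because their integrands are dominated by $1$, $\|u\|$ and $\|u\|^2$. The same is then true of the mean and covariance of $\mu_z$. \qed

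\section{The uniqueness theorems}\label{sec:unique}
We prove Theorems \ref{thm:short} and \ref{thm:small} together. Fix $T$ and $\bar\sigma$, and suppose $t_N\le T$ and $\sigma\le\bar\sigma$. The constants $M$, $A$ and $\Gamma$ below depend only on $N$, $D$, $P$, $T$ and $\bar\sigma$.

Lemma \ref{lem:sup} gives a bound $|G(u_0)|\le M$. Let $A=P+\bar\sigma M$ (any larger constant would also do), and consider the closed convex set
\begin{align*}
	U=\{u\in V:\|u\|_\infty\le A\},
\end{align*}
which contains $u_0$. If $u\notin U$, then $\|u-u_0\|_V>\sigma M$, and so $J(u)>M^2/2\ge J(u_0)$. It is therefore enough to minimize over $U$.

Let $u_1,u_2\in U$ have midpoint $u$, and put $\bar G=\frac12(G(u_1)+G(u_2))$. The components of $G(u)-\bar G$ are $R^{-1/2}H(y-\bar y)(t_i)$, and $G$ is bounded on $U$ by Lemma \ref{lem:sup}. Hence (\ref{eqn:mid}) gives
\begin{align*}
	|G(u)|\,|G(u)-\bar G|\le\Gamma\sqrt{t_N}\,\|u_1-u_2\|_V^2
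\end{align*}
for some $\Gamma>0$. We now average the inequality
\begin{align*}
	\tfrac12|G(u_j)|^2\ge\tfrac12|G(u)|^2+G(u)\cdot\left(G(u_j)-G(u)\right)
\end{align*}
over $j=1,2$, and apply the parallelogram law to the prior term in (\ref{eqn:cost}). The result is
\begin{align}
	\frac{J(u_1)+J(u_2)}2-J\left(\frac{u_1+u_2}2\right)\ge\gamma\|u_1-u_2\|_V^2,\qquad\gamma:=\frac1{8\sigma^2}-\Gamma\sqrt{t_N}. \label{eqn:convex}
\end{align}

Suppose $\gamma>0$. The left-hand side of (\ref{eqn:convex}) is at most $\frac12(J(u_1)+J(u_2))-\inf J$. So any two minimizers coincide, and every minimizing sequence in $U$ is Cauchy in $V$. Its limit is a minimizer, since $J$ is continuous by (\ref{eqn:lip}). Continuity and (\ref{eqn:convex}) also show that $J$ is convex on $U$, so it has no other critical point there.

It remains to arrange that $\gamma>0$. For Theorem \ref{thm:short} take
\begin{align*}
	T=1,\qquad\bar\sigma=\sigma,\qquad T_0=\min\left\{1,(8\Gamma\sigma^2)^{-2}\right\},
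\end{align*}
and for Theorem \ref{thm:small} take
\begin{align*}
	T=t_N,\qquad\bar\sigma=1,\qquad\sigma_0=\min\left\{1,(8\Gamma\sqrt{t_N})^{-1/2}\right\}.
\end{align*}
This proves both theorems. \qed

\section{The non-uniqueness results}
We first prove Theorem \ref{thm:morse}. Following \cite{C13}, we choose the data to control the Hessian, and then the prior mean to make $0$ critical.

The map $y\mapsto y-\int_0^tS(t-s)r(y(s))\,ds$ is $C^2$ on $C([0,1]\times[0,t_N])$. It fixes $0$, and its derivative there is the identity. It sends the solution $y$ with initial value $v$ to $\eta(t)=S(t)v$, and $y=O(\|v\|_V)$ uniformly by (\ref{eqn:lip}). By the inverse function theorem $y$, and hence $J$, is a $C^2$ function of $v$ near $0$. Writing $\kappa=r''(0)$, we have $r(y)=\frac\kappa2\eta^2+o(\|v\|_V^2)$, and so
\begin{align*}
	Hy(t_i)=\ell_i(v)+\frac\kappa2Q_i(v)+o(\|v\|_V^2),
\end{align*}
where
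\begin{align*}
	\ell_i(v)=e^{-\pi^2t_i}\langle v,\phi\rangle,\qquad Q_i(v)=\int_0^{t_i}e^{-\pi^2(t_i-s)}\langle\eta(s)^2,\phi\rangle\,ds.
\end{align*}
Taking every $z_i$ equal to $\Lambda/\kappa$ and expanding (\ref{eqn:cost}), we find
\begin{align*}
	DJ(0)v&=-\frac\Lambda\kappa\sum_i\ell_i(v)-\sigma^{-2}\langle u_0,v\rangle_V,\\
	D^2J(0)(v,v)&=\sigma^{-2}\|v\|_V^2+\sum_i\ell_i(v)^2-\Lambda\sum_iQ_i(v).
\end{align*}
Since $\phi>0$ on $(0,1)$, the quadratic form $\sum_iQ_i$ is positive at every $v\ne0$. On any fixed $n$-dimensional subspace of $V$, the Hessian is therefore negative definite once $\Lambda$ is large. It does not involve $u_0$, and the Riesz representation theorem supplies a $u_0\in V$ with $DJ(0)=0$. \qed

\medskip

Finally, we show that the thresholds in Theorems \ref{thm:short} and \ref{thm:small} cannot depend on $u_0$ through its $L^2$ norm alone. This serves only to settle how the statements in \cite{C13} must be read. As in \cite{LRS13}, we use the fact that (\ref{eqn:growth}) gives no control over tall, narrow initial data.

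\begin{prop}\label{prop:L2}
Let $f=0$, $N=1$, $R=1$, $z_1=1$ and $Hy=\int_0^1y\,dx$. There is a smooth $r$ satisfying (\ref{eqn:growth}) with the following property. For all $t_1,\sigma\in\{1,\frac12,\frac13,\ldots\}$ there exists $u_0\in V$, with $\|u_0\|=1$, for which $J$ does not have a unique global minimizer.
\end{prop}

\begin{proof}
We take $u_0$ symmetric about $x=1/2$, so that a unique minimizer would also be symmetric. It then suffices to arrange that $J>3/100$ at every symmetric function, while $J\le3/100$ somewhere.

We enumerate the pairs $(t_1,\sigma)$ and build $r$ in stages, one for each pair. At the start of a stage, $r\ge0$ is smooth and supported in some interval $(1,b)$; initially $r=0$ and $b=2$. Let $L$ be its Lipschitz constant and put $\delta=\sigma/10$. Let $u_0$ consist of two congruent isosceles tents of height $a$, centered at $1/4$ and $3/4$, with width chosen so that $\|u_0\|=1$. Then $\int u_0=3/(2a)$. Take $a>b+1$ so large that $e^L\int u_0\le1/4$ and $u_0=0$ on $[1/3,2/3]$.

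Let $v\in V$ be symmetric. If $\|v\|_V^2>6\delta^2$, the prior term alone gives $J(u_0+v)>3/100$. Otherwise $|v|\le1/4$, and $v(x)^2\le\frac x2\|v\|_V^2\le\delta^2$ for $x\le1/3$, so $u_0+v\le a+\delta$. Since $r$ vanishes at $a+\delta$ and at $1/4$, the comparison principle gives
\begin{align*}
	y\le a+\delta,\qquad y\le\tfrac14+e^{Lt}S(t)u_0
\end{align*}
for the solution starting at $u_0+v$. The second bound yields $Hy(t_1)\le1/2$, and hence $J(u_0+v)\ge1/8$. By the first, this conclusion survives any change to $r$ above $a+\delta$.

Next let $v_*\ge0$ be the tent with base $[0,1]$, peak at $1/4$ and $\|v_*\|_V^2=6\delta^2$. Its height is $\sqrt{9/8}\,\delta$, so $u_0+v_*$ exceeds $a+\delta$ near $1/4$. Add $\Lambda\chi$ to $r$, where $\Lambda>0$ and $\chi$ is smooth, bounded, nondecreasing, and vanishes exactly on $(-\infty,a+\delta]$. The solution starting at $u_0+v_*$ lies above $\eta(t)=S(t)(u_0+v_*)\ge0$, so Duhamel's formula gives
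\begin{align*}
	Hy(t_1)\ge\Lambda\int_0^{t_1}HS(t_1-s)\chi(\eta(s))\,ds.
\end{align*}
The integral is positive and independent of $\Lambda$, so we can choose $\Lambda$ to make $Hy(t_1)>1$. By continuity and the case $v=0$ above, there is $\theta\in(0,1)$ such that the solution starting at $u_0+\theta v_*$ has $Hy(t_1)=1$. Thus $J(u_0+\theta v_*)\le3/100$.

To finish the stage, cut off $\chi$ smoothly above the range of this last solution on $[0,t_1]$. Choose the next $b$ above that range, above $a+\delta$, and above the support of the new $r$. Later stages then leave both conclusions intact. The limiting $r$ is smooth and vanishes on $(-\infty,1]$ and on each of the disjoint intervals $[b,b+1]$, so it satisfies (\ref{eqn:growth}).
\end{proof}

\end{document}
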